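\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Copula distance multivariance and dHSIC in growing dimensions -- sharp error bounds for the empirical distributional transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The copula versions of distance multivariance and dHSIC are estimated via an empirical distributional transform. In fixed dimensions their null limits are known to agree with those of the oracle estimators, which use the true marginals. We replace this limit theorem by finite sample bounds which hold for all null distributions and are sharp in the sample size $N$ and in the dimensions. They cover a class of radial kernels which contains the Euclidean distance and the Gaussian kernel.

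For $n$ vectors of dimension $d$ the worst case relative mean squared error is of order $d^{n-1/2}/N$ for multivariance and $d^{3/2}/N$ for dHSIC. A bias correction reduces both to $\sqrt d/N$, so that dimensions $d=o(N^2)$ become admissible, with arbitrary ties and arbitrary dependence within the vectors. For bias corrected multivariance the bound is also sharp in $n$. The matching lower bounds hold for every statistic. Hence no other treatment of the unknown marginals has a better rate.
\end{abstract}

\noindent\textit{2020 MSC:} Primary 62H20, Secondary 62H15, 62C20

\section{Introduction}

Distance multivariance \cite{BKS} and dHSIC \cite{PBSP} quantify the joint dependence of $n$ random vectors. B\"ottcher \cite{Boe} freed both measures from the marginal distributions by applying the distributional transform \cite{Rue} to every coordinate. In practice this transform has to be estimated. The main result of \cite{Boe} (Theorems 3.2 and 4.2) says that this is asymptotically harmless: under independence the test statistics have the same limits as the \emph{oracle} statistics, which are computed from the true marginals. There the distribution, the dimensions and $n$ are fixed, no rate is given, and for dHSIC the argument is only sketched.

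Results of this kind are often called H\'ajek representations. For ranks defined by optimal transport they were obtained in \cite{SHDH} for two vectors and in \cite{NB} for several vectors, again in fixed dimensions; see also \cite{DS}. In growing dimensions there is a limit theory for distance covariance of untransformed data \cite{SR13,ZZYS,GFLS}. For ranks there is a theory of statistics which aggregate many margins of bounded dimension \cite{LD,BP,BP2,ZXZL}. The latter does not cover the copula measures of \cite{Boe}, whose kernels depend nonlinearly on all coordinates of a vector. We are not aware of an earlier result on the replacement of the marginals in their null distribution when the dimensions grow.

Here we determine how far this replacement can be taken. Let $d_1\le\dots\le d_n$ be the dimensions. We consider the mean squared difference between a statistic and its oracle, divided by the variance of the oracle. Its supremum over all null distributions has the following order, whenever the entry is at most one.
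\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
 & estimator of \cite{Boe} & bias corrected estimator\\ \hline
multivariance & $\sqrt{d_1}\,d_2\cdots d_n/N$ & $(\sqrt{d_1}+\dots+\sqrt{d_n})/N$\\
dHSIC & $\sqrt{d_1}\,d_2/N$ & $\sqrt{d_2}/N$\\ \hline
\end{tabular}
\end{center}
Each entry is also a minimax lower bound among all statistics. Moreover, if $d_n/N^2\to\infty$, then no statistic can even reproduce the distribution of the bias corrected oracle multivariance for all null distributions.

The difficulty is that, on the natural scale, every kernel value is estimated with an error of order $N^{-1/2}$, while the centred kernel can be as small as $d^{-1/2}$. An entrywise comparison therefore stops at $d=o(N)$. We show that whenever centring makes the kernel small it also makes its error small, whatever the copula.

Several tools are borrowed. The bias correction is the U-centring of \cite{SR14}, which was used for more than two vectors in \cite{CZ}. The underlying decomposition of a matrix is standard for permutation statistics, e.g.\ \cite{BC}. Expansions of high dimensional distances around their typical value appear in \cite{SR13,ZZYS,GFLS}. The lower bounds follow the schemes of Le Cam and Assouad, see \cite[Chapter 2]{Tsy}.

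Section \ref{sec:constr} fixes the setting and states the estimates for a single vector. They are applied to multivariance in Section \ref{sec:M} and to dHSIC in Section \ref{sec:H}. Section \ref{sec:ex} contains the examples behind the lower bounds, and Section \ref{sec:sum} summarizes the results and their limits. The longer proofs are in Section \ref{sec:proofs}.

\section{Construction of the estimators}\label{sec:constr}

\subsection{The distributional transform}

Let $X_i$ have values in $\R^{d_i}$ for $i\in[n]:=\{1,\dots,n\}$, where $n\ge2$ and $d_1\le\dots\le d_n$. We observe $N\ge4$ independent copies $(X_1^{(j)},\dots,X_n^{(j)})$ and draw independent uniform variables $U_{i,l}^{(j)}$. With $F_{i,l}$ the distribution function of the coordinate $X_{i,l}$, set
\[
T_{i,l}^{(j)}:=(1-U_{i,l}^{(j)})\,F_{i,l}(X_{i,l}^{(j)}-)+U_{i,l}^{(j)}\,F_{i,l}(X_{i,l}^{(j)}).
\]
This variable is uniformly distributed on $[0,1]$ \cite[Proposition 2.1]{Rue}. The empirical transform $\hat T_{i,l}^{(j)}$ of \cite{Boe} is given by the same formula with the empirical distribution function. For continuous negative definite functions $\psi_i$ with $\psi_i(0)=0$ define
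\[
K_i(j,k):=1-\psi_i(T_i^{(j)}-T_i^{(k)}),\qquad \hat K_i(j,k):=1-\psi_i(\hat T_i^{(j)}-\hat T_i^{(k)}).
\]
Except in Remark \ref{rem:general} we assume that
\begin{equation}\label{eq:f}
\psi_i(x)=f\Big(\frac{|x|^2}{d_i}\Big),\qquad f(t)=\int_{(0,\infty)}(1-\ee^{-st})\,\nu(ds),\qquad \sup_{0<t\le1}\sqrt t\,f'(t)<\infty,
\end{equation}
for a measure $\nu\neq0$ with $\int(1\wedge s)\,\nu(ds)<\infty$. This includes the Gaussian and Laplace kernels with bandwidth proportional to $\sqrt{d_i}$. For multivariance it also includes $|x|^\alpha$, $1\le\alpha<2$, since constant factors do not affect relative errors.

For a function $R$ of $K_1,\dots,K_n$, the same function of $\hat K_1,\dots,\hat K_n$ is denoted by $\hat R$. A \emph{statistic} $\tilde R$ is any, possibly randomized, function of the $X_i^{(j)}$ and $U_i^{(j)}$. Its error with respect to the oracle $R$ is
\[
\err(\tilde R,R):=\sup_{P\in H_0}\frac{\E_P(\tilde R-R)^2}{\V_P(R)},
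\]
where $H_0$ consists of all distributions for which $X_1,\dots,X_n$ are independent. If this tends to zero, then $\tilde R$ and $R$, both standardized by the mean and variance of $R$, have the same limit laws along every sequence of null distributions.

We write $\|\cdot\|$ for the $L^2$-norm. Unless stated otherwise the constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $f$.

\subsection{Centred kernel matrices}

A symmetric $N\times N$ matrix $a$ has off the diagonal a unique decomposition
\begin{equation}\label{eq:dec}
a(j,k)=m+b(j)+b(k)+A(j,k),\qquad \sum_jb(j)=0,\qquad \sum_{k:k\ne j}A(j,k)=0 .
\end{equation}
Here $m$ is the mean of the off-diagonal entries, $b(j)=\frac1{N-2}\sum_{k\ne j}(a(j,k)-m)$, and $A$ is the U-centred matrix, with $A(j,j):=0$. The double difference
\[
\square a:=a(1,3)-a(1,4)-a(2,3)+a(2,4)
\]
satisfies $\square a=\square A$. For matrices $a_1,\dots,a_n$ and $I,J\subset[n]$ put
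\begin{equation}\label{eq:W}
W_{I,J}(a):=\frac1N\sum_{j\ne k}\ \prod_{i\in I\cap J}A_i(j,k)\prod_{i\in I\setminus J}b_i(j)\prod_{i\in J\setminus I}b_i(k)\prod_{i\notin I\cup J}m_i .
\end{equation}
All estimators below are linear combinations of products $\prod_{i=1}^n\xi_i$, where $\xi_i$ is $1$ or $m_i$ (type $m$), some $b_i(j)$ (type $b$), or some $A_i(j,k)$ (type $A$). Collecting the products which have the same vector of types splits an estimator into its \emph{components}.

\begin{lemma}[Second moments]\label{lem:mom}
Let $(a_i,a_i')$, $i\in[n]$, be independent pairs of bounded random symmetric matrices. Suppose that the law of each pair is invariant under simultaneous permutations of the indices $1,\dots,N$.
\begin{enumerate}[(a)]
\item Components of different types are orthogonal, also if one is evaluated at $a$ and the other at $a'$. All components but that of type $(m,\dots,m)$ are centred.
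\item $\E(\square a_i\,\square a_i')=4\frac{N-1}{N-3}\,\E(A_i(1,2)A_i'(1,2))$.
\item If $p=|I|\ge2$, then
\[
\E(W_{I,I}(a)W_{I,I}(a'))=\gamma_p\prod_{i\in I}\E(A_i(1,2)A_i'(1,2))\prod_{i\notin I}\E(m_im_i'),
\]
where $\gamma_p=2\frac{N-1}N\big(1+2(-1)^p(N-2)^{1-p}+\binom{N-2}2^{1-p}\big)\in[\frac34,6]$.
\item If $I,J\ne\emptyset$, then $\|W_{I,J}(a)\|\le6\prod_{i\in I\cap J}\|A_i(1,2)\|\prod_{i\in I\triangle J}\|b_i(1)\|\prod_{i\notin I\cup J}\|m_i\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$. We repeatedly average over a free index and use the zero sums in \eqref{eq:dec}. This shows that $b(j)$ and $A(j,k)$ are orthogonal to $1$ and $m'$, that $\E(b'(1)A(1,2))=0$, and then that $\E(b'(3)A(1,2))=0$. Since expectations factorize over $i$, (a) follows. In the same way $\E(b(1)b'(2))=-\frac1{N-1}\E(b(1)b'(1))$ and, with $\alpha=\E(A(1,2)A'(1,2))$,
\[
\E(A(1,2)A'(1,3))=-\frac{\alpha}{N-2},\qquad \E(A(1,2)A'(3,4))=\frac{2\alpha}{(N-2)(N-3)} .
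\]
This gives (b). A given pair $(j,k)$ shares two, one or no indices with $2$, $4(N-2)$ and $(N-2)(N-3)$ ordered pairs, respectively. This gives (c). In (d), as $I$ and $J$ are non-empty, the product of the correlations is in these three cases bounded by $1$, $2/N$ and $16/N^2$. Hence the constant is at most $\sqrt{2+8+16}$.
\end{proof}

From now on $m_i,b_i,A_i$ and $W_{I,J}$ refer to $K_1,\dots,K_n$. Under $H_0$ the lemma applies to $K_i$, $\hat K_i$ and $\hat K_i-K_i$.

The estimators of \cite{Boe} use the classical double centring $K_i(j,k)=m_i^\circ+b_i^\circ(j)+b_i^\circ(k)+A_i^\circ(j,k)$, which includes the diagonal. Since $K_i(j,j)=1$, it is given by
\begin{equation}\label{eq:circ}
\begin{gathered}
m_i^\circ=m_i+\tfrac1N(1-m_i),\qquad b_i^\circ(j)=b_i(j)-\tfrac2Nb_i(j),\\
A_i^\circ(j,k)=A_i(j,k)+\One_{\{j=k\}}(1-m_i-2b_i(j))-\tfrac1N(1-m_i-2b_i(j)-2b_i(k)).
\end{gathered}
\end{equation}

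\subsection{The distributional transform and centred kernels}

For $j\ne k$ let
\[
\Psi_i(j,k):=K_i(j,k)-\E(K_i(j,k)\mid T_i^{(j)})-\E(K_i(j,k)\mid T_i^{(k)})+\E K_i(j,k),
\]
and let $\sigma_i:=\|\Psi_i(1,2)\|=\frac12\|\square K_i\|$. Thus $\sigma_i^2$ is the squared distance variance of the copula of $X_i$. Put $\tau_i:=\sigma_i+1/N$. The next theorem concerns a single vector, so we drop the index $i$. It is proved in Section \ref{sec:pf-one}.

\begin{theorem}[Dimension free estimates]\label{thm:one}
Let $X$ have any distribution on $\R^d$. Let $Y:=d^{-1/2}(T_l-\frac12)_{l\le d}$ and let $\Sigma$ be its covariance matrix. Then:
\begin{enumerate}[(a)]
\item $\sigma\asymp\V(|Y|^2)+|\Sigma|_{\HS}$, with $|\cdot|_\HS$ the Hilbert-Schmidt norm. In particular $cd^{-1/2}\le\sigma\le C$.
\item $\V(K(1,2))\le C\sigma$ and $\|\hat K(1,2)-K(1,2)\|^2\le C/N$.
\item $\|\square(\hat K-K)\|^2\le C\tau/N$ and $|\E(\square K\,\square(\hat K-K))|\le C\sigma/N$.
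\item $\|\hat m-m\|^2\le C\tau/N$.
\end{enumerate}
\end{theorem}

The factor $\tau$ in (c) is the gain over the entrywise bound in (b).

\section{Copula distance multivariance}\label{sec:M}

The oracle test statistic and its bias corrected version are
\[
Q_M:=\frac1N\sum_{j,k=1}^N\prod_{i=1}^nA_i^\circ(j,k),\qquad S_M:=W_{[n],[n]}=\frac1N\sum_{j\ne k}\prod_{i=1}^nA_i(j,k).
\]
Thus $\hat Q_M$ is the statistic $N\cdot{}^N\!M_{cop}^2$ of \cite{Boe}. The following result is proved in Sections \ref{sec:pf-up} and \ref{sec:pf-low}.

\begin{theorem}[Sharp error of copula multivariance]\label{thm:M}
Let
\[
R=Q_M,\quad r=\frac{\sqrt{d_1}\,d_2\cdots d_n}N\qquad\text{or}\qquad R=S_M,\quad r=\frac{\sqrt{d_1}+\dots+\sqrt{d_n}}N .
\]
Then
\begin{align}
\err(\hat R,R)&\le Cr&&\text{if }r\le1,\label{eq:up}\\
\err(\tilde R,R)&\ge c\,(1\wedge r)&&\text{for every statistic }\tilde R.\label{eq:low}
\end{align}
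For $Q_M$ the constants depend only on $f$ and $n$. For $S_M$ they depend only on $f$.
\end{theorem}

So $\hat R$ is uniformly equivalent to its oracle in mean square if and only if $r\to0$. For equal dimensions $d$ this means $d=o(N^{2/(2n-1)})$ for $Q_M$ with fixed $n$, and $n\sqrt d=o(N)$ for $S_M$.

The theorem reduces $\hat S_M$ to a degenerate U-statistic of independent observations. In particular it yields tests which need no resampling, although the copulas within the vectors are unknown.

\begin{corollary}[Representation and normal limit]\label{cor:clt}
Assume $H_0$ and let $r=\sum_i\sqrt{d_i}/N\le1$. Then $L:=\frac1N\sum_{j\ne k}\prod_i\Psi_i(j,k)$ satisfies
\[
\|\hat S_M-L\|^2\le Cr\prod_{i=1}^n\sigma_i^2 .
\]
Suppose moreover that $n$ is fixed, $d_n=o(N^2)$ and
\begin{equation}\label{eq:hall}
\prod_{i=1}^n\frac{\E(\Psi_i(1,2)\Psi_i(2,3)\Psi_i(3,4)\Psi_i(4,1))}{\sigma_i^4}+\frac1N\prod_{i=1}^n\frac{\E\Psi_i(1,2)^4}{\sigma_i^4}\to0 .
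\end{equation}
Then $\hat S_M/(2\prod_i\hat s_i^2)^{1/2}$ is asymptotically standard normal, where $\hat s_i^2:=\frac1{N(N-3)}\sum_{j\ne k}\hat A_i(j,k)^2$.
\end{corollary}
\begin{proof}
The matrices $\Psi_i$ and $K_i$ have the same U-centred part, so $S_M$ is the component of type $(A,\dots,A)$ of $L$. By Lemma \ref{lem:mom} and $\E L^2=2\frac{N-1}N\prod_i\sigma_i^2$,
\begin{equation}\label{eq:LS}
\|L-S_M\|^2=\Big(2\tfrac{N-1}N-\gamma_n\big(\tfrac{N-3}{N-1}\big)^n\Big)\prod_i\sigma_i^2\le\frac{Cn}N\prod_i\sigma_i^2 .
\end{equation}
Since $n/N\le r$, the first claim follows from \eqref{eq:up}.

Condition \eqref{eq:hall} is the hypothesis of Hall's central limit theorem for degenerate U-statistics \cite[Theorem 1]{Hall}, written for the kernel $\prod_i\Psi_i$. Its conclusion is that $L/(2\prod_i\sigma_i^2)^{1/2}$ is asymptotically standard normal. The oracle $s_i^2$ is the U-statistic with kernel $\frac14(\square K_i)^2$; to see this apply Lemma \ref{lem:mom}(b) to a randomly permuted fixed matrix. So it has mean $\sigma_i^2$ and variance at most $C\,\E\Psi_i(1,2)^4/N$. This is $o(\sigma_i^4)$, because each factor of the second product in \eqref{eq:hall} is at least one. Finally, the triangle inequality and Theorem \ref{thm:one} give $\|\hat s_i-s_i\|\le\frac12\|\square(\hat K_i-K_i)\|=o(\sigma_i)$.
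\end{proof}

\begin{remark}[Total and $m$-multivariance]
Let $S_I$ be the version of $S_M$ for the subfamily $(X_i)_{i\in I}$, and let $S=\sum_{|I|\ge2}c_IS_I$ with weights which are not all zero. Under $H_0$ the $S_I$ are orthogonal, and so are the $\hat S_I-S_I$, because $A_i$ and $\hat A_i$ are centred. Hence \eqref{eq:up} holds for $S$ with $r=\max_{c_I\ne0}\sum_{i\in I}\sqrt{d_i}/N$. If only subfamilies of bounded size are used, $n$ is unrestricted.
\end{remark}

\section{Copula dHSIC}\label{sec:H}

For dHSIC we assume in addition that $\nu$ has mass at most one. Then $K_i$ is positive semidefinite and its entries lie in $[1-f(1),1]\subset(0,1]$. The oracle test statistic is
\begin{equation}\label{eq:QH}
Q_H:=\frac1N\sum_{j,k}\prod_iK_i(j,k)+N\prod_i\Big(\frac1{N^2}\sum_{j,k}K_i(j,k)\Big)-2\sum_j\prod_i\Big(\frac1N\sum_kK_i(j,k)\Big),
\end{equation}
and $\hat Q_H$ is the statistic $N\cdot{}^N\!dHSIC_{cop}$ of \cite{Boe}.

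Write $K_i(j,k)=\langle v_i(j),v_i(k)\rangle$ and let $\bar v_i$ be the mean of the $v_i(j)$. Then $Q_H=N|\frac1N\sum_j\bigotimes_iv_i(j)-\bigotimes_i\bar v_i|^2$. Insert $v_i(j)=\bar v_i+(v_i(j)-\bar v_i)$ and expand. The terms with fewer than two centred factors cancel, and therefore
\[
Q_H=\sum_{|I|,|J|\ge2}W_{I,J}^\circ ,
\]
where $W^\circ_{I,J}$ is \eqref{eq:W} with $m_i^\circ,b_i^\circ,A_i^\circ$ and with the terms $j=k$ included. This suggests the bias corrected version
\[
S_H:=\sum_{|I|,|J|\ge2}W_{I,J}.
\]
For $n=2$ we have $Q_H=Q_M$ and $S_H=S_M$.

\begin{theorem}[Sharp error of copula dHSIC]\label{thm:H}
The bounds \eqref{eq:up} and \eqref{eq:low} hold, with constants depending only on $f$ and $n$, for
\[
R=Q_H,\quad r=\frac{\sqrt{d_1}\,d_2}N\qquad\text{and for}\qquad R=S_H,\quad r=\frac{\sqrt{d_2}}N .
\]
\end{theorem}

The proof is given together with that of Theorem \ref{thm:M}. Only the two smallest dimensions appear, because the variance of $S_H$ is governed by the two largest $\sigma_i$.

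By \eqref{eq:circ}, the differences $\hat Q_M-\hat S_M$ and $\hat Q_H-\hat S_H$ are bounded for fixed $n$, under any distribution. Thus $\hat S_M/N$ and $\hat S_H/N$ have the same almost sure limits as the estimators of \cite{Boe}, and the bias correction does not affect consistency.

\begin{remark}[General kernels]\label{rem:general}
Assumption \eqref{eq:f} is only needed for the sharp rates. Let the $\psi_i$ be any functions admitted in \cite{Boe}, with moduli of continuity $\omega_i$ on $[-1,1]^{d_i}$. Then under $H_0$ all four statistics satisfy
\begin{equation}\label{eq:general}
\|\hat R-R\|\le C\Big(\sum_i\omega_i\big(\sqrt{d_i/N}\big)+\frac1N\Big),
\end{equation}
where $C$ depends only on $n$ and the maxima of the $\psi_i$ on these cubes; see Section \ref{sec:pf-up}. This contains the null limit theorems of \cite{Boe} in their full generality.
\end{remark}

\section{Least favourable distributions}\label{sec:ex}

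The lower bounds come from vectors with a hidden class. Let $h:[0,1]\to[-1,1]$ be continuous with $\int_0^1h=0$, and put $H(x):=\int_0^xh$. Let $Z\in\{-1,1\}$ have mean $\theta\in[0,\frac12]$. Given $Z$, let every coordinate of $X\in\R^d$ have the density $1+Zh$. The marginal distribution function is then $F_\theta(x)=x+\theta H(x)$.

However large $d$ is, a sample contains no more information on $\theta$ than the signs $Z^{(1)},\dots,Z^{(N)}$. By Pinsker's inequality the laws of the whole sample for two parameters $\theta,\theta'$ have total variation distance
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\sqrt N\,|\theta-\theta'| .
\end{equation}

In the main example, denoted by $P_\theta$, the coordinates are conditionally independent and $h\not\equiv0$ is orthogonal to $1,x,x^2$. We scale $h$ such that
\begin{equation}\label{eq:eta}
\eta:=\int_0^1H^2\le\frac{f'(1/6)}{4|f''(1/6)|}.
\end{equation}
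Integration by parts gives $\int(F_\theta-\frac12)h=0$ and $\int(F_\theta-\frac12)^2h=-\theta\eta$. Since $1+Zh=F_\theta'+(Z-\theta)h$, we get
\begin{equation}\label{eq:cond}
\E(Y\mid Z)=0,\qquad \E(|Y|^2\mid Z)=\tfrac1{12}-\eta\theta(Z-\theta).
\end{equation}
Hence $\Sigma$ is diagonal and $\V(|Y|^2)=\eta^2\theta^2(1-\theta^2)+O(1/d)$ with a non-negative remainder. Theorem \ref{thm:one}(a) yields
\begin{equation}\label{eq:sigma}
\sigma\asymp\theta^2+d^{-1/2}.
\end{equation}
The data determine $\theta$ only up to $N^{-1/2}$. So for $d\gg N^2$ they do not even determine the order of $\sigma$. The next two theorems make this precise; they are proved in Section \ref{sec:pf-ex}.

\begin{theorem}[A hard pair of distributions]\label{thm:pair}
Let $d\ge1$, $N\ge4$ and $\lambda:=d^{-1/2}\vee N^{-1}$. There are two distributions of $(Z,X)$, both with $\sigma\asymp\lambda$, with the following property. Select one of them by a fair coin and draw a sample of size $N$. Let $\bar K$ be the conditional expectation of the oracle matrix $K$ given the sample, and $\bar m$ its off-diagonal mean. Then
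\[
\|\square(K-\bar K)\|^2\ge c\lambda/N\qquad\text{and}\qquad\|m-\bar m\|^2\ge c\lambda/N .
\]
\end{theorem}

\begin{theorem}[Failure in distribution]\label{thm:law}
Let $n$ be fixed, $N\to\infty$ and $d_n/N^2\to\infty$. Then every sequence of statistics $\tilde R$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{P\in H_0}\ \sup_{x\in\R}|P(\tilde R\le x)-P(S_M\le x)|\ge\tfrac14 .
\]
\end{theorem}

\section{Summary and outlook}\label{sec:sum}

We found the exact order of the error which unknown marginals cause in copula multivariance and copula dHSIC under independence. The empirical distributional transform attains the minimax rate, and for two vectors of dimension $d$ the bias correction extends its range from $d=o(N^{2/3})$ to $d=o(N^2)$. Some questions remain:
\begin{itemize}
\item Our bounds concern $H_0$. The power in growing dimensions was not studied.
\item The thresholds are exact for equivalence in mean square. Failure in distribution was only shown in the range of Theorem \ref{thm:law}.
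\item For kernels outside \eqref{eq:f}, such as $|x|^\alpha$ with $\alpha<1$, we only have the bound \eqref{eq:general}.
\end{itemize}

\section{Technical details}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:one} (Dimension free estimates)}\label{sec:pf-one}

Let $Y_j,\hat Y_j$ be the centred and scaled versions of $T^{(j)},\hat T^{(j)}$. They lie in the ball of radius $\frac12$. Put
\[
q_j:=|Y_j|^2-\tfrac1{12},\quad g:=\langle Y_1,Y_2\rangle,\quad \beta:=|q_1|+|q_2|+|g|,\quad \kappa:=\V(|Y|^2)+|\Sigma|_\HS .
\]
Then $Y_j$ and $q_j$ are centred, $\kappa=\|q_1q_2\|+\|g\|$, $\|\beta\|^2\le C\kappa$ and
\begin{equation}\label{eq:D}
|Y_1-Y_2|^2=\tfrac16+q_1+q_2-2g .
\end{equation}
By \eqref{eq:f} the function $\varphi(y):=f(|y|^2)$ is Lipschitz on the unit ball, with a constant independent of $d$.

\medskip\noindent\emph{Step 1: The error of the transform.} We have
\[
\eps_j:=\hat Y_j-Y_j=\frac1N\sum_{p=1}^N\xi_j(p),\qquad \xi_j(p):=\frac{\chi_j(p)-T^{(j)}}{\sqrt d},
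\]
where $\chi_{j,l}(p):=\One\{X_l^{(p)}<X_l^{(j)}\}+U_l^{(j)}\One\{X_l^{(p)}=X_l^{(j)}\}$. Note that $|\xi_j(p)|\le1$. Let $\F$ be generated by $(X^{(j)},U^{(j)})_{j\le4}$. Given $\F$, the vectors $(\xi_j(p))_{j\le4}$, $p>4$, are independent and centred. Thus, for $j,k\le4$,
\begin{equation}\label{eq:eps}
|\E(\eps_j\mid\F)|\le\frac4N,\qquad \E(|\eps_j|^4\mid\F)\le\frac C{N^2},\qquad \E(|\eps_j-\eps_k|^2\mid\F)\le\frac{|Y_j-Y_k|}N+\frac{64}{N^2}.
\end{equation}
For the last bound note that the difference $\chi_{j,l}(p)-\chi_{k,l}(p)$ lies in $[0,1]$ or in $[-1,0]$, according to the lexicographic order of $(X_l^{(j)},U_l^{(j)})$ and $(X_l^{(k)},U_l^{(k)})$. So for $p>4$ its conditional second moment is at most $|T_l^{(j)}-T_l^{(k)}|$, and the average of this over $l$ is at most $|Y_j-Y_k|$.

Moreover, $\eps_1-\xi_1(2)/N$ is independent of $Y_2$. Hence
\begin{equation}\label{eq:epsY}
\|\langle\eps_1,Y_2\rangle\|^2\le C\big(|\Sigma|_\HS/N+1/N^2\big).
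\end{equation}
Below we write $\eps:=|\eps_1|+|\eps_2|$.

\medskip\noindent\emph{Step 2: $\sigma\ge c\kappa$.} Let $\zeta$ be $q_1q_2$ or $g$. It is centred given $Y_1$ and given $Y_2$, so
\[
\sigma\|\zeta\|\ge\E(\Psi(1,2)\zeta)=\int\E\big(\ee^{-s|Y_1-Y_2|^2}\zeta\big)\,\nu(ds)=\int\sum_{p\ge0}\frac{(2s)^p}{p!}\E(w_1w_2g^p\zeta)\,\nu(ds),
\]
where $w_j:=\ee^{-s|Y_j|^2}$. Each expectation on the right is the squared norm of $\E(w_1q_1Y_1^{\otimes p})$ or of $\E(w_1Y_1^{\otimes(p+1)})$, and hence non-negative.

For $\zeta=q_1q_2$ keep the term $p=0$ and use $-\E(w_1q_1)=\E((\ee^{-s/12}-w_1)q_1)\ge s\ee^{-s/4}\E q_1^2$. For $\zeta=g$ keep the term $p=1$ and use $w_1w_2\ge\ee^{-s/2}$. In both cases $\sigma\|\zeta\|\ge c\|\zeta\|^2$, as required.

\medskip\noindent\emph{Step 3: $\sigma\le C\kappa$.} Write $f=f_0+f_1$ on $[0,1]$, where $f_0\in C_c^\infty(\R)$ and $f_1=0$ on $[\frac1{400},1]$. With $u(q):=f_0(\frac16+q)-\frac12f_0(\frac16)$, equation \eqref{eq:D} gives
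\begin{equation}\label{eq:Gamma}
\varphi(Y_1-Y_2)=u(q_1)+u(q_2)+\Gamma,\qquad \Gamma:=q_1q_2G_1+gG_2+f_1(|Y_1-Y_2|^2),
\end{equation}
where
\[
G_1:=\int_0^1\!\!\int_0^1f_0''(\tfrac16+sq_1+tq_2)\,ds\,dt,\qquad G_2:=-2\int_0^1f_0'(\tfrac16+q_1+q_2-2sg)\,ds .
\]
As functions of $(Y_1,Y_2)$, the terms $G_1$, $G_2$ and $f_1(|Y_1-Y_2|^2)$ are bounded and Lipschitz, uniformly in $d$.

If $|Y_1-Y_2|\le\frac1{10}$, then either both $|Y_j|^2\le\frac1{24}$, so that $q_1q_2\ge24^{-2}$, or $2g\ge\frac1{24}-\frac1{100}$. Therefore
\begin{equation}\label{eq:ind}
\One\{|Y_1-Y_2|\le\tfrac1{10}\}\le C(|q_1q_2|+|g|).
\end{equation}
It follows that $\|\Gamma\|\le C\kappa$. Since $\square$ removes the terms $u(q_j)$, we get $\sigma\le2\|\Gamma\|\le C\kappa$. The diagonal entries of $\Sigma$ equal $1/(12d)$, so (a) is proved.

Part (b) follows from $|f(t)-f(\frac16)|\le C|t-\frac16|$ and \eqref{eq:D}, and from $|\hat K(1,2)-K(1,2)|\le C\eps$.

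\medskip\noindent\emph{Step 4: Proof of (c).} The identity \eqref{eq:Gamma} also holds with hats. We have $|\hat q_j-q_j|\le|\eps_j|$ and $\hat g-g=\langle\eps_1,Y_2\rangle+\langle Y_1,\eps_2\rangle+\langle\eps_1,\eps_2\rangle$. The term with $f_1$ changes by at most $C\eps$, and it does not change unless $|Y_1-Y_2|\le\frac1{10}$ or $\eps>\frac1{20}$. By \eqref{eq:ind} its change is thus at most $C(\beta\eps+\eps^2)$. Altogether
\[
|\hat\Gamma-\Gamma|\le C\big(\beta\eps+\eps^2+|\langle\eps_1,Y_2\rangle|+|\langle Y_1,\eps_2\rangle|\big).
\]
As $\beta$ is $\F$-measurable, \eqref{eq:eps} and (a) give
\begin{equation}\label{eq:beta}
\|\beta\eps+\eps^2\|^2\le C\tau/N .
\end{equation}
Together with \eqref{eq:epsY} this proves the first bound in (c).

Since $|f''|$ is decreasing, $t|f''(t)|\le2f'(t/2)$. So the Hessian of $\varphi$ at $y\neq 0$ has norm at most $C/|y|$. For $y\ne0$ and $y+z$ in the unit ball we obtain
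\[
|\varphi(y+z)-\varphi(y)-\langle\nabla\varphi(y),z\rangle|\le C|z|^2/|y|,
\]
by Taylor's formula if $|z|\le|y|/2$ and by the Lipschitz property otherwise. Take $y=Y_j-Y_k$ and $z=\eps_j-\eps_k$ with $j,k\le4$. Use this inequality if $|y|\ge1/N$, and the Lipschitz property if $|y|<1/N$. In both cases \eqref{eq:eps} yields
\[
|\E(\hat K(j,k)-K(j,k)\mid\F)|\le C/N .
\]
Since $\square K$ is $\F$-measurable and $\|\square K\|=2\sigma$, the second bound in (c) follows.

\medskip\noindent\emph{Step 5: Proof of (d).} Write $\varphi(y)=f'(\frac16)|y|^2+\varphi_1(y)$. The gradient of $\varphi_1$ is $2(f'(|y|^2)-f'(\frac16))y$. It is bounded, and hence of norm at most $C\,\big||y|^2-\frac16\big|$ on the unit ball. Thus $|\varphi_1(\hat Y_1-\hat Y_2)-\varphi_1(Y_1-Y_2)|\le C(\beta\eps+\eps^2)$, which is covered by \eqref{eq:beta}.

For the quadratic part use
\[
\frac1{N(N-1)}\sum_{j\ne k}|Y_j-Y_k|^2=\frac{2N}{N-1}\Big(\frac1{12}+\frac1N\sum_jq_j-\Big|\frac1N\sum_jY_j\Big|^2\Big).
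\]
This differs from $\frac16$ by at most $C\sqrt{\tau/N}$ in $L^2$. The same is true with hats. Indeed, given all $X^{(j)}$, the $Nd$ variables $\hat T_l^{(j)}$ are independent, and for each $l$ the average of their $N$ conditional laws is uniform. So $\sum_j\hat q_j$ and $\sum_j\hat Y_j$ are conditionally centred, and
\[
\Big\|\frac1N\sum_j\hat q_j\Big\|^2\le\frac1{Nd}\le\frac{C\sigma}N,\qquad \E\Big|\frac1N\sum_j\hat Y_j\Big|^4\le\frac C{N^2}.
\]
This proves (d). \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm:M} and \ref{thm:H}}\label{sec:pf-up}

Fix a distribution in $H_0$.

\medskip\noindent\emph{The statistic $S_M$.} Put $x_i:=\E(\square K_i\,\square(\hat K_i-K_i))/(4\sigma_i^2)$ and $y_i:=\|\square(\hat K_i-K_i)\|^2/(4\sigma_i^2)$. Lemma \ref{lem:mom} gives the identity
\[
\frac{\E(\hat S_M-S_M)^2}{\V(S_M)}=\prod_i(1+2x_i+y_i)-2\prod_i(1+x_i)+1 .
\]
If $r\le1$, then $|x_i|+y_i\le C\sqrt{d_i}/N$ by Theorem \ref{thm:one}(a),(c). Now $|\prod_i(1+z_i)-1|\le\exp(\sum_i|z_i|)-1$ proves \eqref{eq:up} with a constant independent of $n$.

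In the rest of this subsection the constants may depend on $n$.

\medskip\noindent\emph{The terms $W_{I,J}$.} Let $t_i:=\sqrt{\tau_i}\in[N^{-1/2},C]$. In \eqref{eq:dec} we have $\|b(1)\|^2\le9\V(a(1,2))$ for every permutation invariant $a$. So Theorem \ref{thm:one} and Lemma \ref{lem:mom}(b) give
\begin{equation}\label{eq:t}
\begin{gathered}
\|A_i(1,2)\|\le Ct_i^2,\qquad\|b_i(1)\|\le Ct_i,\qquad|m_i|\le C,\\
\|(\hat A_i-A_i)(1,2)\|\le\frac{Ct_i}{\sqrt N},\qquad\|(\hat b_i-b_i)(1)\|\le\frac C{\sqrt N},\qquad\|\hat m_i-m_i\|\le\frac{Ct_i}{\sqrt N}.
\end{gathered}
\end{equation}
In particular the first line also holds with hats. By Lemma \ref{lem:mom}(d), $\|W_{I,J}\|\le C\prod_{i\in I}t_i\prod_{i\in J}t_i$. Now replace the $K_i$ by $\hat K_i$ one at a time. Each step changes $W_{I,J}$ in $L^2$ by at most $CN^{-1/2}$ times the same product with at most one factor deleted.

Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\dots$ be the ordered $\sigma_i$, and likewise for the $\tau_i$. Since only sets with $|I|,|J|\ge2$ occur, both $S=S_M$ and $S=S_H$ satisfy
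\begin{equation}\label{eq:S}
\|S\|^2\le C\tau_{(1)}^2\tau_{(2)}^2,\qquad\|\hat S-S\|^2\le C\tau_{(1)}^2\tau_{(2)}/N .
\end{equation}

\medskip\noindent\emph{The effect of the diagonal.} Let $(Q,S)$ be $(Q_M,S_M)$ or $(Q_H,S_H)$, and insert \eqref{eq:circ} into the terms $W^\circ_{I,J}$ of $Q$. Consider first the sum over $j\ne k$. The products without a factor $1/N$ from \eqref{eq:circ} give $S$. Those with one such factor give $1/N$ times expressions covered by Lemma \ref{lem:mom}(d), since $I$ and $J$ remain non-empty when one index is removed. Those with more such factors are bounded by $C/N$ in total. In the sum over $j=k$ all corrections of order $1/N$ can be dropped at a cost $C/N$. Hence
\begin{equation}\label{eq:Q}
\Big\|Q-S-\frac1N\sum_j\pi\big((m_i,b_i(j))_{i\le n}\big)\Big\|\le\frac CN ,
\end{equation}
and the same holds with hats. Here $\pi$ is a polynomial which does not depend on $N$ and is affine in each pair $(m_i,b_i(j))$.

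For $I\ne\emptyset$ the covariances in the proof of Lemma \ref{lem:mom} give
\[
\Big\|\frac1N\sum_j\prod_{i\in I}b_i(j)\Big\|^2\le\frac2N\prod_{i\in I}\|b_i(1)\|^2,
\]
also if some $b_i$ are replaced by $\hat b_i$ or $\hat b_i-b_i$. Replacing one $K_i$ at a time we obtain
\begin{equation}\label{eq:QQ}
\|\hat Q-Q\|\le\|\hat S-S\|+C\sum_i\Big(\|\hat m_i-m_i\|+\frac{\|(\hat b_i-b_i)(1)\|}{\sqrt N}\Big)+\frac CN .
\end{equation}
Moreover $m_i$ is a U-statistic, so $\V(m_i)\le\frac2N\V(K_i(1,2))\le C\sigma_i/N$. Thus \eqref{eq:t}--\eqref{eq:QQ} yield
\begin{equation}\label{eq:Qfinal}
\|\hat Q-Q\|^2\le C\tau_{(1)}/N,\qquad\V(Q)\le C\big(\|S\|^2+\tau_{(1)}/N\big).
\end{equation}
So far $r\le 1$ was only used for $S_M$.

\medskip\noindent\emph{Conclusion.} The component of type $(A,\dots,A)$ of $Q_M$ is $S_M$. For $|I|=2$, the component with type $A$ on $I$ and type $m$ elsewhere is $W_{I,I}$, both for $S_H$ and for $Q_H$. For $Q_H$ this is seen from \eqref{eq:QH}, as the row sums of $K_i$ do not involve $A_i$. Since $m_i\ge1-f(1)>0$ for dHSIC, Lemma \ref{lem:mom} gives
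\[
\V(Q_M)\ge c\prod_i\sigma_i^2,\qquad\V(S_H)\wedge\V(Q_H)\ge c\,\sigma_{(1)}^2\sigma_{(2)}^2 .
\]
By Theorem \ref{thm:one}(a), $\sigma_{(i)}\ge cd_i^{-1/2}$. In each case $r\le1$ implies $d_2\le N^2$, and so $\tau_{(i)}\le C\sigma_{(i)}$ for $i=1,2$. By \eqref{eq:S} and \eqref{eq:Qfinal} the relative errors of $S_H$, $Q_H$ and $Q_M$ are at most
\[
\frac C{N\sigma_{(2)}},\qquad\frac C{N\sigma_{(1)}\sigma_{(2)}^2},\qquad\frac C{N\sigma_{(1)}\sigma_{(2)}^2\cdots\sigma_{(n)}^2},
\]
respectively. Each of these is at most $Cr$. \qed

\medskip\noindent\emph{Proof of \eqref{eq:general}.} Lemma \ref{lem:mom} and \eqref{eq:QQ} only use that the kernels are bounded. They give $\|\hat R-R\|\le C\sum_i\|(\hat K_i-K_i)(1,2)\|+C/N$. With $\eps$ from Step 1 above, the subadditivity of $\omega_i$ yields
\[
|(\hat K_i-K_i)(1,2)|\le\omega_i(\sqrt{d_i}\,\eps)\le(1+\sqrt N\eps)\,\omega_i(\sqrt{d_i/N}),
\]
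and $\|\sqrt N\eps\|\le C$ by \eqref{eq:eps}. \qed

\subsection{Proofs of Theorems \ref{thm:pair} and \ref{thm:law}}\label{sec:pf-ex}

Let $K_\theta$ be the kernel matrix computed with $F_\theta$, and write $Z_j=Z^{(j)}$ and $\mathbf Z=(Z_1,\dots,Z_N)$. The conditional law of the sample given $\mathbf Z$ does not depend on $\theta$.

In the main example $1-K_\theta(j,k)=f(D_\theta)$ for $j\neq k$, where
\[
D_\theta:=\frac1d\sum_l\big(F_\theta(X_l^{(j)})-F_\theta(X_l^{(k)})\big)^2,\qquad\delta_\theta:=\E(D_\theta\mid\mathbf Z)=\tfrac16-\eta\theta(Z_j+Z_k-2\theta)
\]
by \eqref{eq:cond}. Let a dot denote the derivative in $\theta$. Given $\mathbf Z$, both $D_\theta$ and $\dot D_\theta$ are means of $d$ bounded independent terms. Thus
\begin{equation}\label{eq:conc}
\E\big((D_\theta-\delta_\theta)^2+(\dot D_\theta-\dot\delta_\theta)^2\mid\mathbf Z\big)\le C/d .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
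We use two parameters $\theta_0$ and $\theta_1=\theta_0+\Delta$. Their likelihood ratio $\Lambda$ is a function of $\mathbf Z$, and $\E_{\theta_0}(1-\Lambda)^+\le\sqrt N\Delta$ by \eqref{eq:tv}. Let $\zeta_\theta$ be either $\square K_\theta$ or the off-diagonal mean of $K_\theta$. By Bayes' formula the quantity to be bounded is
\begin{equation}\label{eq:bayes}
\frac12\E_{\theta_0}\Big(\frac\Lambda{1+\Lambda}(\zeta_{\theta_1}-\zeta_{\theta_0})^2\Big)\ge\frac14\E_{\theta_0}\big((1\wedge\Lambda)(\zeta_{\theta_1}-\zeta_{\theta_0})^2\big).
\end{equation}
Let $\lambda_0>0$ be a sufficiently small constant, depending only on $f$.

\medskip\noindent\emph{Case $\lambda\le\lambda_0$.} Take the main example with $\theta_0=\sqrt\lambda$ and $\Delta=1/(24\sqrt N)\le\theta_0$. By \eqref{eq:sigma}, $\sigma\asymp\lambda$ for both parameters.

Let $\theta\in[\theta_0,\theta_1]$. Then $\delta_\theta\in[\frac1{12},\frac14]$. Also $|\dot D_\theta|\le2\sqrt{D_\theta}$, so $f'(D_\theta)\dot D_\theta$ is bounded by \eqref{eq:f}. Consequently
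\[
|f'(D_\theta)\dot D_\theta-f'(\delta_\theta)\dot\delta_\theta|\le C\big(|D_\theta-\delta_\theta|+|\dot D_\theta-\dot\delta_\theta|\big),
\]
by smoothness if $D_\theta\ge\frac1{24}$ and by boundedness otherwise. Now use \eqref{eq:conc} and $d^{-1/2}\le\theta_0^2$, and expand $f'(\delta_\theta)$ at $\frac16$. This gives
\begin{equation}\label{eq:der}
-\partial_\theta\E(K_\theta(j,k)\mid\mathbf Z)=\eta f'(\tfrac16)(4\theta-Z_j-Z_k)+\eta^2\theta f''(\tfrac16)(Z_j+Z_k)^2+O(\theta_0^2).
\end{equation}

The double difference of \eqref{eq:der} is $2\eta^2\theta f''(\frac16)(Z_1-Z_2)(Z_3-Z_4)+O(\theta_0^2)$. On $B:=\{Z_1\ne Z_2,\,Z_3\ne Z_4\}$ it has modulus at least $c\theta_0$, and its sign does not depend on $\theta$. This event has probability at least $\frac9{64}$.

For the off-diagonal mean take $B:=\{\frac1N\sum_jZ_j\le\theta_0\}$. On this event the mean of \eqref{eq:der} is at least
\[
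2\eta\theta\big(f'(\tfrac16)-2\eta|f''(\tfrac16)|\big)-C\theta_0^2\ge c\theta_0,
\]
by \eqref{eq:eta}. By H\"older's inequality every centred $\xi$ satisfies $\Prob(\xi\le0)\ge(\E\xi^2)^2/(4\E\xi^4)$. The sum $\sum_j(Z_j-\theta_0)$ has kurtosis at most $3$, so $\Prob_{\theta_0}(B)\ge\frac1{12}$.

In both cases $|\E(\zeta_{\theta_1}-\zeta_{\theta_0}\mid\mathbf Z)|\ge c\theta_0\Delta$ on $B$, and $\E_{\theta_0}((1\wedge\Lambda)\One_B)\ge\frac1{12}-\frac1{24}$. By the conditional Jensen inequality, \eqref{eq:bayes} is at least $c\theta_0^2\Delta^2\ge c\lambda/N$.

\medskip\noindent\emph{Case $\lambda>\lambda_0$.} Let all coordinates of $X$ be equal. Then $K_\theta$ does not depend on $d$, and $\sigma\asymp1\asymp\lambda$. Take $h(x)=\cos(2\pi x)$, $\theta_0=0$ and $\Delta=c_0/\sqrt N$, and put $\phi(t):=f(t^2)$.

As $\Delta\to0$, the quotient $(K_0(1,2)-K_\Delta(1,2))/\Delta$ stays bounded and converges to $\ell(X^{(1)}_1,X^{(2)}_1)$, where $\ell(x,x'):=\phi'(x-x')(H(x)-H(x'))$. The function $\ell$ is continuous and symmetric and vanishes on the diagonal. Since $\phi$ is strictly increasing on $[0,1]$,
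\[
\int_0^1\!\!\int_0^1\ell=\frac1\pi\int_0^1\sin(2\pi x)\big(\phi(x)-\phi(1-x)\big)\,dx<0 .
\]
The double difference of $\ell$ at $(x,x',x,x')$ is $-2\ell(x,x')$, so it does not vanish identically either. Thus, for both choices of $\zeta$ and all small $c_0$, we have $\E_0(\zeta_\Delta-\zeta_0)^2\ge c\Delta^2$ and $|\zeta_\Delta-\zeta_0|\le C\Delta$, uniformly in $N$. So \eqref{eq:bayes} is at least $\frac14(c-C^2c_0)\Delta^2$. A small $c_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For $i<n$ let all coordinates of $X_i$ be equal and uniformly distributed. Let $X_n$ have the law $P_0$ or $P_\theta$, where $\theta=\theta_N$ satisfies $\theta d_n^{1/4}\to\infty$ and $\theta\sqrt N\to0$. By \eqref{eq:tv} the two laws of the sample have total variation distance $o(1)$. Put $s:=\eta^2\theta^2|f''(\frac16)|$.

Under $P_0$ we have $\|S_M\|\le Cd_n^{-1/2}=o(s)$ by \eqref{eq:sigma}, with $C$ depending on $n$.

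Under $P_\theta$ let $a(j,k):=Z_jZ_k$. By \eqref{eq:conc} and a Taylor expansion of $f(\delta_\theta)$,
\[
\|\square K_n-s\,\square a\|\le C(\theta^3+d_n^{-1/2})=o(s).
\]
By Lemma \ref{lem:mom}, $\|S_M/s-S'\|\to0$ for $S':=W_{[n],[n]}(K_1,\dots,K_{n-1},a)$. The limit law of $S'$ may be computed under $P_0$. There the argument for \eqref{eq:LS} shows that $S'$ is equivalent in $L^2$ to $\frac1N\sum_{j\ne k}Z_jZ_k\prod_{i<n}\Psi_i(j,k)$. This is a degenerate U-statistic with a fixed, bounded, non-zero kernel. It converges in law to a non-trivial weighted sum of independent centred $\chi^2_1$ variables \cite[Section 5.5.2]{Ser}, which has a continuous distribution.

So $S_M/s$ tends to $0$ in one model and to a continuous law in the other. The two laws of $S_M$ therefore have Kolmogorov distance at least $\frac12-o(1)$, while the two laws of $\tilde R$ have distance $o(1)$. The triangle inequality gives the claim.
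\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{thm:M} and \ref{thm:H}}\label{sec:pf-low}

Select the distribution of each $X_i$ by an independent fair coin from the pair in Theorem \ref{thm:pair}, with $\lambda_i=d_i^{-1/2}\vee N^{-1}$. This defines a random $P\in H_0$, and expectations now include the coins. The pairs $(K_i,\bar K_i)$ satisfy the assumptions of Lemma \ref{lem:mom}.

Each of the four oracles $R$ is affine in every $K_i$. Hence its conditional expectation given all data, including the hidden signs, is $\bar R:=R(\bar K_1,\dots,\bar K_n)$. This is the best approximation in $L^2$, and so every statistic satisfies
\begin{equation}\label{eq:red}
\err(\tilde R,R)\ge\frac{\|R-\bar R\|^2}{\E\,\V_P(R)} .
\end{equation}
By Lemma \ref{lem:mom}(a) the numerator is at least the contribution of any single component.

\medskip\noindent\emph{The statistics $S_M$ and $S_H$.} Theorem \ref{thm:pair} gives
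\[
\frac{\|\square\bar K_i\|^2}{\|\square K_i\|^2}\le1-\frac c{N\lambda_i}=1-c\Big(1\wedge\frac{\sqrt{d_i}}N\Big).
\]
Also $\|\bar m_i\|\le\|m_i\|$. Thus Lemma \ref{lem:mom}(b),(c) yield, for $|I|\ge2$,
\[
\|W_{I,I}-\bar W_{I,I}\|^2=\|W_{I,I}\|^2-\|\bar W_{I,I}\|^2\ge c\Big(1\wedge\sum_{i\in I}\frac{\sqrt{d_i}}N\Big)\|W_{I,I}\|^2 .
\]
For $I=[n]$ this proves \eqref{eq:low} for $S_M$, with a constant independent of $n$.

From now on the constants may depend on $n$. For $S_H$ take $I=\{1,2\}$. Then $\|W_{I,I}\|^2\ge c\lambda_1^2\lambda_2^2$, while $\V_P(S_H)\le C\lambda_1^2\lambda_2^2$ by \eqref{eq:S}. This proves \eqref{eq:low} for $S_H$.

\medskip\noindent\emph{The statistics $Q_M$ and $Q_H$.} Their components of type $(m,\dots,m)$ are obtained by setting all $b_i$ and $A_i$ to zero. They are
\[
\Big(\big(1-\tfrac1N\big)^n+(N-1)\big(-\tfrac1N\big)^n\Big)\prod_i(1-m_i)\qquad\text{and}\qquad1+(N-1)\prod_im_i-N\prod_im_i^\circ .
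\]
Both have the form $\alpha_0+\alpha_1m_1$, where $\alpha_0$ and $\alpha_1$ are affine in each of $m_2,\dots,m_n$. We claim that $|\E\alpha_1|\ge c$. By concavity $f(t)\ge tf(1)$ on $[0,1]$, so $\E(1-m_i)\ge f(1)/6$. For $Q_M$ the claim follows because the leading factor is at least $\frac23(\frac34)^n$. For $Q_H$ it follows from
\[
-\alpha_1=(N-1)\Big(\prod_{i\ge2}m_i^\circ-\prod_{i\ge2}m_i\Big)\ge\tfrac34(1-m_2)(1-f(1))^{n-2}.
\]
Given the coin and the sample of the first vector, this component of $R-\bar R$ has conditional expectation $(\E\alpha_1)(m_1-\bar m_1)$. By Theorem \ref{thm:pair} the numerator in \eqref{eq:red} is therefore at least $c\lambda_1/N$.

By \eqref{eq:Qfinal} the denominator is at most $C(v+\lambda_1/N)$, where $v=\prod_i\lambda_i^2$ for $Q_M$ and $v=\lambda_1^2\lambda_2^2$ for $Q_H$. Hence
\[
\err(\tilde R,R)\ge c\Big(1\wedge\frac{\lambda_1}{Nv}\Big).
\]
The quotient $\lambda_1/(Nv)$ equals $r$ with every $d_i$ replaced by $d_i\wedge N^2$, and this replacement does not change $1\wedge r$. This proves \eqref{eq:low}. \qed

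\end{document}
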